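\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{times,amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Variational Obstacle Avoidance without Colliding Local Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which obstacles in a complete Riemannian $n$-manifold can be encoded by a smooth artificial potential so that local minimizers of the action, and not only global ones, are collision-free. For potentials weighted by the squared speed, and at the action level of any initial guess, this is possible if and only if the obstacle can be enclosed, within the sensing region, in a domain built from handles of index at most $n-2$. One potential then serves all boundary conditions. For $n\neq3$ the criterion reduces to a condition on fundamental groups. In dimension three, the solid obstacles that can be avoided at short sensing range are exactly the unions of handlebodies. We also show that adding a function of position to the squared acceleration can fail for two discs, whatever the shape of the function, and that tension repairs this.
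\end{abstract}

\section{Introduction}

A standard way to plan a motion on a Riemannian manifold is to minimize the total squared covariant acceleration, subject to boundary conditions on position and velocity. The resulting curves are the Riemannian cubics \cite{noakes,CroSil,Giambo}. Obstacles are taken into account by adding an artificial potential to the action, an idea that goes back to Khatib \cite{Khatib} and was brought to this setting by Bloch, Camarinha and Colombo \cite{BCC}. A bounded potential has an important practical advantage over a hard constraint: the optimization may start from any curve, including one that runs through the obstacle. The question is whether it ends at a curve that does not.

Goodman and Colombo \cite{GC,GCcoll} showed how to shape the potential so that \textit{global} minimizers avoid the obstacle. Goodman \cite{Gpenalty} recently proved such guarantees for the minimizing geodesics of penalty metrics, uniformly over families of endpoints. These proofs compare with a collision-free reference trajectory, and they say nothing about curves of larger action. Numerical methods, however, find \textit{local} minimizers, and can stall at infeasible curves (see \cite{Pries} for an example, and \cite{Graesdal} for an alternative approach by convex relaxation). Conditions for local optimality were derived in \cite{Glocal,GCsuff}, but to our knowledge it has remained unknown whether colliding local minimizers can be removed by the choice of potential. The corresponding question for gradient descent in the configuration space was settled by Koditschek and Rimon \cite{kod}, who proved that a potential without spurious minima always exists. We answer it in the space of trajectories, where a topological obstruction appears.

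Our contributions are the following. (1) We show that the action of \cite{GC} can have colliding local minimizers for every shape of the potential and every large amplitude, even when the obstacle consists of two discs (Proposition \ref{prop:needle}). (2) We weight the potential by the squared speed and give, in every dimension, a necessary and sufficient condition for a safe shape to exist (Theorem \ref{thm:main}). The construction uses no reference trajectory, and local search from an arbitrary initial curve then reaches a collision-free one (Corollary \ref{cor:search}). Under the same condition, potentials depending only on position work for the action with tension of \cite{BCC} (Proposition \ref{prop:tension}). (3) We reduce the condition to a homotopy criterion when $n\ne3$, and for solid obstacles at short sensing range in all dimensions (Theorem \ref{thm:topology}). When this criterion fails and the safety region is connected, every shape and every boundary condition produce a colliding local minimizer (Theorem \ref{thm:trap}). (4) We apply the results to guards of hybrid systems and to collision avoidance.

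Several ideas are borrowed. Weighting an obstacle cost by the speed is a feature of CHOMP \cite{chomp}. Shortest homotopically essential arcs were used by Frankel and Lawson \cite{Frankel,Lawson} to restrict the topology of positively curved manifolds, and handles of index at most $n-2$ also govern mean convex domains \cite{LM}. The test fields in Lemma \ref{lem:unstable} are those used for self-shrinkers by Colding and Minicozzi \cite{CM}. The proof of necessity is inspired by the critical point theory of distance functions \cite{GS,GR} and uses Calabi's support functions \cite{Calabi}.

\section{Preliminaries on Riemannian Geometry}

Throughout, $(Q,g)$ is a complete connected Riemannian manifold of dimension $n\ge2$, with norm $\|\cdot\|$, distance $d$ and covariant derivative $\frac{D}{dt}$ along curves. A \textit{domain} is a smooth compact $n$-dimensional submanifold with boundary, not necessarily connected. Given $T>0$ and $(q_0,v_0),(q_T,v_T)\in TQ$, we write $\Omega$ for the Hilbert manifold of $H^2$ curves $[0,T]\to Q$ with these initial and final positions and velocities.

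\begin{lemma}[\cite{Giambo}, {\cite[Section 4]{GC}}]\label{lem:compact}
If $q_j\in\Omega$ and $\int_0^T\|\frac{D}{dt}\dot q_j\|^2dt$ is bounded, then a subsequence converges in $C^1$ to some $q\in\Omega$, and along it $\int_0^T\|\frac{D}{dt}\dot q\|^2dt\le\liminf\int_0^T\|\frac{D}{dt}\dot q_j\|^2dt$.
\end{lemma}

Hence each second-order action below attains its minimum on every non-empty $C^1$-closed subset of $\Omega$. A critical point of an action is called \textit{stable} if its second variation is non-negative. Local minimizers are stable. A geodesic segment is stable if it is a stable critical point of the energy with fixed endpoints or, equivalently, if the second variation of length $L''$ is non-negative on normal fields vanishing at the endpoints. We use three classical facts (see \cite{CE}).
\begin{itemize}
\item[(G1)] A segment lying in the interior of a stable geodesic has no conjugate points.
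\item[(G2)] A geodesic without conjugate points is the unique minimizer of energy among the $H^1$ curves with the same endpoints in some uniform neighborhood of it.
\item[(G3)] If a minimizing geodesic from $x$ to $p\neq x$ still minimizes beyond $p$, then the distance is smooth near $(p,x)$. The Hessian of $d(p,\cdot)$ at $x$ has the radial direction in its kernel. Its value on a normal vector $w$ is the minimum of the index form over fields equal to $0$ at $p$ and to $w$ at $x$.
\end{itemize}

A geodesic of a conformal metric $e^{2u}g$, parameterized by $g$-arclength, satisfies
\begin{equation}\label{eq:geo}
\tfrac{D}{dt}\dot\gamma=(\grad u)^\perp ,
\end{equation}
where $\perp$ denotes the component normal to $\gamma$. Suppose that $g$ is Euclidean, and put $\rho=e^{u\circ\gamma}$, $\kappa=\ddot\gamma$ and $\nabla^\perp Y=(\dot Y)^\perp$. For a compactly supported normal field $Y$ we have $\dot\gamma\cdot\dot Y=-\kappa\cdot Y=-\grad u\cdot Y$. Differentiating $\int e^{u(\gamma+\eps Y)}|\dot\gamma+\eps\dot Y|\,dt$ twice therefore gives
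\begin{equation}\label{eq:second}
L''(Y)=\int\rho\Big(|\nabla^\perp Y|^2+\Hess u(Y,Y)-(\kappa\cdot Y)^2\Big)dt .
\end{equation}

\section{The Local Obstacle Avoidance Problem}

The \textit{obstacle} is a non-empty compact set $P\subset Q$. It is contained in the \textit{sensing region} $U$, which is the interior of a domain $\overline U$ with $\partial U\ne\emptyset$. The \textit{safety region} is $S=Q\setminus U$, and we always assume $q_0,q_T\in S$. A curve \textit{avoids $P$ with tolerance $r$} if it stays at distance at least $r$ from $P$. A \textit{weight} is a smooth function $W:Q\to[0,\infty)$ that is positive on $P$ and has support in $U$.

\subsection{Potentials Depending on Position}

The action of \cite{BCC} is
\begin{equation}\label{eq:old}
J(q)=\frac12\int_0^T\Big(\Big\|\frac{D}{dt}\dot q\Big\|^2+\sigma\|\dot q\|^2+V(q)\Big)dt,
\end{equation}
where $\sigma\ge0$ is the \textit{tension}. In \cite{GC} one has $\sigma=0$ and $V=\tau W$ with $\tau$ large. A curve can then reduce its cost by crossing the obstacle quickly, and a fast curve is too stiff to be bent around it. The next result shows that no choice of $W$ prevents this.

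\begin{proposition}\label{prop:needle}
Let $Q=(\R/\Z)\times\R$ be the flat cylinder, with coordinates $(x,y)$. Let $P$ be the union of the closed discs of radius $0.48$ about $(0,0)$ and $(\frac12,1)$, and $U$ the union of the concentric open discs of radius $0.49$. Fix boundary conditions with $q_0\in\{y<-\frac12\}$ and $q_T\in\{y>\frac32\}$. For every weight $W$ and all large $\tau$, the action \eqref{eq:old} with $\sigma=0$ and $V=\tau W$ has a local minimizer that meets $P$ and has action $O(\tau^{2/3})$.
\end{proposition}

\textit{Proof:} Every line $y\mapsto(z+my,y)$ meets the interior of $P$. Indeed, if it misses the interior of the first disc, then $\operatorname{dist}(z,\Z)\ge0.48\sqrt{1+m^2}$. Thus $z$ is within $0.02$ of $\frac12$ and $|m|\le\frac7{24}$, so the line passes within $0.32$ of the second center. The function $\int W(z+my,y)\,dy$ is therefore positive. It tends to $\int_QW$ uniformly in $z$ as $|m|\to\infty$, so it is bounded below by some $c_0>0$.

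For $\beta=(t_0,z,w)\in(0,T)\times(\R/\Z)\times\{w\in\R^2:w_2>0\}$ define
$$\Phi(\beta)=(w_1^2+4w_2^2)\Big(\frac1{t_0}+\frac1{T-t_0}\Big)+\int_\R W\big((z,0)+sw\big)\,ds .$$
The integral is at least $c_0/w_2$, so $\Phi$ is proper. Let $\Phi_0$ be its minimum, $B=\{\Phi\le\Phi_0+1\}$ and $\lambda=\tau^{1/3}$. Let $\mathcal T$ be the set of $q\in\Omega$ such that $q(t_0)=(z,0)$ and $\dot q(t_0)=\lambda w$ for some $\beta\in B$. This set is $C^1$-closed, so $J$ has a minimizer $q^*$ on it.

If $q\in\mathcal T$ has data $\beta$ and $\|\ddot q\|_{L^2}=O(\lambda)$, Taylor's formula gives
\begin{equation}\label{eq:line}
q(t_0+s/\lambda)=(z,0)+sw+O(\lambda^{-1/2})
\end{equation}
for bounded $s$. By the Cauchy--Schwarz inequality, $\int_0^{t_0}\ddot x^2dt\ge\lambda^2w_1^2/t_0-O(\lambda)$. By comparison with the cubic having the same end data, $\int_0^{t_0}\ddot y^2dt\ge4\lambda^2w_2^2/t_0-O(\lambda)$. Similar bounds hold on $[t_0,T]$. Together with \eqref{eq:line}, they yield $2J(q)\ge\lambda^2(\Phi(\beta)-o(1))$, uniformly for $\beta\in B$.

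Now let $\beta$ minimize $\Phi$. Join the data by cubic polynomials on $[0,t_0]$ and $[t_0,T]$, choosing the windings so that the horizontal displacements are $\frac12\lambda w_1t_0+O(1)$ and $\frac12\lambda w_1(T-t_0)+O(1)$. The acceleration bounds are then attained up to $O(\lambda)$. On $[0,t_0]$, the height is a fixed polynomial minus $\lambda w_2t^2(t_0-t)/t_0^2$, so it is below $-\frac12$ unless $t_0-t=O(1/\lambda)$. The interval $[t_0,T]$ is symmetric. Hence this curve has $2J=\lambda^2(\Phi_0+o(1))$.

It follows that the data of $q^*$ satisfy $\Phi\le\Phi_0+o(1)$, and so lie in the interior of $B$. As $q^*$ crosses $\{y=0\}$ transversally at $t_0$, the set $\mathcal T$ contains a $C^1$ neighborhood of $q^*$. Thus $q^*$ is a local minimizer. It meets $P$ by \eqref{eq:line} and the compactness of $B$. $\hfill\square$

\subsection{Potentials Weighted by Speed}

To remove the reward for rushing, we consider
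\begin{equation}\label{eq:J}
J_{\sigma,\tau}(q)=\frac12\int_0^T\Big(\Big\|\frac{D}{dt}\dot q\Big\|^2+\big(\sigma+\tau W(q)\big)\|\dot q\|^2\Big)dt .
\end{equation}
For $\sigma=0$, the critical points are still Riemannian cubics outside the sensing region.

\vspace{.2cm}

\textit{Definition:} A weight $W$ is \textit{safe} if there is an $r>0$ with the following property. For all $T,\Lambda>0$ there is a $\tau^*$ such that, for all $\tau\ge\tau^*$, all $\sigma\in[0,\tau]$ and all boundary conditions, every local minimizer $q$ of $J_{\sigma,\tau}$ with $J_{\sigma,\tau}(q)\le\Lambda\tau$ avoids $P$ with tolerance $r$.

\vspace{.2cm}

The bound on the action does not restrict the initial guess. Any curve $q^0$, colliding or not, satisfies it with $\Lambda=J_{1,1}(q^0)$ when $\tau\ge1$, and descent preserves it.

\vspace{.2cm}

\textit{Definition:} A \textit{roof} for $P$ in $U$ is a smooth function $f:Q\to\R$ such that $P\subset\{f>0\}$, $\{f\ge0\}\subset U$, and $\Hess f$ has at least two negative eigenvalues at each critical point in $\{f\ge0\}$.

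\vspace{.2cm}

A roof can be perturbed to a Morse function with regular value $0$. By Morse theory applied to $-f$, a roof exists exactly when $P$ lies in the interior of a domain $N\subset U$ built from handles of index at most $n-2$. In particular, its existence does not depend on $g$. We can now state the main result.

\begin{theorem}\label{thm:main}
The following are equivalent.
\begin{enumerate}
\item[(a)] There is a safe weight.
\item[(b)] There is a complete Riemannian metric $G$ on $Q$ such that every stable geodesic with endpoints in $S$ is disjoint from $P$.
\item[(c)] There is a roof for $P$ in $U$.
\end{enumerate}
More precisely, let $f$ be a roof and let $\psi\in C_c^\infty(U)$ be non-negative and equal to $1$ near $\{f\ge0\}$. For all large $K$, the weight
\begin{equation}\label{eq:W}
W=\psi\,e^{2Kf}
\end{equation}
is safe, even with ``stable critical point'' in place of ``local minimizer'', and $G=(1+W)g$ satisfies (b).
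\end{theorem}

Sufficiency of (c) is proved in Section \ref{sec:suff} and necessity in Section \ref{sec:nec}.

\begin{remark}
Suppose that $P$ is covered by open balls $B_R(p_i)$ with disjoint closures in $U$, and that $R$ is less than the injectivity radius at each $p_i$. The functions $R^2-d(p_i,\cdot)^2$ extend to a roof, so truncated Gaussians are safe. This applies to the obstacle of Proposition \ref{prop:needle}.
\end{remark}

\section{Existence of Safe Potentials}\label{sec:suff}

In this section $f$ is a roof, $N=\{f\ge0\}$, $c=\frac12\min_Pf$, and $W$ is given by \eqref{eq:W}. Note that $W\ge1$ on $N$. Fix $r>0$ such that $f\ge c$ on the $r$-neighborhood of $P$.

\subsection{Geodesics}

The idea is to examine a geodesic at its highest point on the roof. For large $K$, this point is close to a critical point of $f$. Of two descending directions there, at least one is transverse to the geodesic, and the geodesic can slide off in that direction.

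\begin{lemma}\label{lem:unstable}
There is a $K^*$ such that the following holds for $K\ge K^*$ and $s\in[0,1]$. Let $\gamma$ be a geodesic segment of $(s+W)g$ in $N$ that has its endpoints in $\{f=0\}$ and meets $\{f\ge c\}$. Then $L''(Y)\le-1$ for some smooth normal field $Y$ with $\|Y\|\le1$, supported on an interior subarc of $g$-length at most $1$.
\end{lemma}

\textit{Proof:} Suppose that there are counterexamples $K_j\to\infty$, $s_j$, $\gamma_j$. Near $N$ the metric is $e^{2u_j}g$, where
$$u_j=K_jf+\tfrac12\log\big(1+s_je^{-2K_jf}\big).$$
The second term tends to zero with all its derivatives on $\{f\ge c/2\}$. Parameterize $\gamma_j$ by $g$-arclength so that $f\circ\gamma_j$ is maximal at $0$, and set $x_j=\gamma_j(0)$. The vector $\grad f(x_j)$ is normal to $\gamma_j$, and $\grad u_j$ is $\grad f$ times a factor of at least $K_j/2$. By \eqref{eq:geo},
$$0\ge(f\circ\gamma_j)''(0)\ge\Hess f(\dot\gamma_j,\dot\gamma_j)+\tfrac12K_j\|\grad f(x_j)\|^2 .$$
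Along a subsequence, $x_j$ therefore converges to a critical point $p$ with $f(p)\ge c$. Identifying the tangent spaces with $\R^n$ by convergent orthonormal frames, we may also assume that $\sqrt{K_j}\grad f(x_j)\to b$. Put $H=\Hess f(p)$.

In the coordinates $y\mapsto\exp_{x_j}(y/\sqrt{K_j})$, the metrics $K_jg$ converge to the Euclidean metric, and
$$u_j-u_j(x_j)\longrightarrow u(y)=b\cdot y+\tfrac12Hy\cdot y,$$
smoothly on compact sets. The distance from $x_j$ to $\{f=0\}$ is bounded below. Hence a subsequence of the rescaled curves converges, smoothly on compact intervals, to a unit-speed solution $\gamma:\R\to\R^n$ of \eqref{eq:geo}. Since $u_j$ is an increasing function of $f$, the choice of $x_j$ gives
\begin{equation}\label{eq:rho}
\rho=e^{u\circ\gamma}\le1\quad\text{on }\R .
\end{equation}

The matrix $H$ has two independent eigenvectors with negative eigenvalues. We can thus choose a unit vector $v$, not parallel to $\dot\gamma(0)$, with $Hv=-hv$ and $h>0$. Write $v=Z+\alpha\dot\gamma$ with $Z$ normal. Then $\nabla^\perp Z=-\alpha\kappa$ and $\dot\alpha=\kappa\cdot Z$. Differentiating $\kappa=\grad u-(\dot\rho/\rho)\dot\gamma$ gives $\nabla^\perp(\rho\kappa)=\rho(H\dot\gamma)^\perp$. The operator associated with the quadratic form \eqref{eq:second} therefore maps $Z$ to
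$$-\rho^{-1}\nabla^\perp(\rho\nabla^\perp Z)+(HZ)^\perp-(\kappa\cdot Z)\kappa=\alpha(H\dot\gamma)^\perp+(HZ)^\perp=-hZ .$$
Integrating by parts, we obtain for $\chi\in C_c^\infty(\R)$
$$L''(\chi Z)=\int\rho\,\big(\dot\chi^2-h\chi^2\big)|Z|^2dt .$$
Take $\chi(t)=\chi_0(t/R)$, where $0\le\chi_0\le\frac12$ and $\chi_0=\frac12$ on $[-1,1]$. By \eqref{eq:rho}, the positive term is $O(1/R)$. The negative term stays bounded away from zero because $Z(0)\ne0$. Fix $R$ with $L''(\chi Z)<0$.

Choose normal fields $\widetilde Y_j$ along the rescaled curves that converge smoothly to $\chi Z$ and are supported in $\operatorname{supp}\chi$. The fields $Y_j=\sqrt{K_j}\,\widetilde Y_j$ eventually have $g$-norm at most $1$, and are supported on arcs of $g$-length $O(K_j^{-1/2})$ about $x_j$. Undoing the scaling,
$$L''(Y_j)=e^{u_j(x_j)}\sqrt{K_j}\,\big(L''(\chi Z)+o(1)\big)\longrightarrow-\infty,$$
a contradiction. $\hfill\square$

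\subsection{Second-Order Actions}

We next show that stability survives when the acceleration term becomes negligible.

\begin{lemma}\label{lem:limit}
Let $\eps_j\downarrow0$, let $V\ge0$ be smooth, and let $A_j\to A$ in $C^\infty_{\rm loc}(Q)$, with $A>0$ on a compact set $E$. Suppose that the $H^2$ curves $q_j:[a,b]\to E$ are stable critical points, for variations supported in $(a,b)$, of
$$I_j(q)=\frac12\int_a^b\Big(\eps_j^2\Big\|\frac{D}{dt}\dot q\Big\|^2+A_j(q)\|\dot q\|^2+V(q)\Big)dt,$$
and that $I_j(q_j)$ is bounded. Then a subsequence converges uniformly, and weakly in $H^1$, to a stable critical point of $I(q)=\frac12\int_a^b(A(q)\|\dot q\|^2+V(q))\,dt$.
\end{lemma}

\textit{Proof:} Put $\alpha_j=\frac{D}{dt}\dot q_j$. Both $\dot q_j$ and $\eps_j\alpha_j$ are bounded in $L^2$, so we may assume that $q_j\to q$ uniformly and weakly in $H^1$. Moreover,
$$\sup\|\dot q_j\|^2\le\frac1{b-a}\int\|\dot q_j\|^2dt+2\int\|\dot q_j\|\|\alpha_j\|\,dt\le\frac C{\eps_j},$$
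and hence
\begin{equation}\label{eq:quartic}
\eps_j^2\int\|\dot q_j\|^4dt\longrightarrow0 .
\end{equation}

We first upgrade the convergence. Work on a subinterval that $q$ maps into a chart, where $\alpha_j=\ddot q_j+\Gamma(\dot q_j,\dot q_j)$. For $\phi\in H^2$ with compact support in this subinterval, criticality reads
\begin{equation}\label{eq:EL}
\int\Big(\eps_j^2\,g\big(\alpha_j,\ddot\phi+2\Gamma(\dot q_j,\dot\phi)\big)+A_j\,g(\dot q_j,\dot\phi)\Big)dt=O(\|\phi\|_\infty),
\end{equation}
uniformly in $j$. Indeed, the omitted terms are at most $C|\phi|(1+\|\dot q_j\|^2+\eps_j^2\|\alpha_j\|^2+\eps_j^2\|\dot q_j\|^4)$. Take $\phi=\chi(q_j-y)$, where $\chi\ge0$ is a cutoff and $y$ is a fixed smooth curve in the chart. By \eqref{eq:quartic},
$$\eps_j\big(\ddot\phi+2\Gamma(\dot q_j,\dot\phi)\big)-\chi\eps_j\alpha_j\longrightarrow0\quad\text{in }L^2 .$$
Thus \eqref{eq:EL} gives
$$\limsup_{j\to\infty}\int\chi\big(\eps_j^2\|\alpha_j\|^2+A_j\|\dot q_j\|^2\big)dt\le\int\chi A\,g(\dot q,\dot y)\,dt+C_\chi\|q-y\|_\infty .$$
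As $y\to q$ in $H^1$, the right side tends to $\int\chi A\|\dot q\|^2dt$. In view of the weak convergence, it follows that
\begin{equation}\label{eq:strong}
\dot q_j\to\dot q\quad\text{and}\quad\eps_j\alpha_j\to0\qquad\text{in }L^2_{\rm loc}(a,b).
\end{equation}

Now let $X(t,x)$ be a smooth time-dependent vector field with compact support in $(a,b)\times Q$. Consider the variations $q_j^\eta(t)=\exp_{q_j(t)}\big(\eta X(t,q_j(t))\big)$. In coordinates, the covariant acceleration of $q^\eta_j$ is a linear function of $\alpha_j$ plus a polynomial of degree two in $\dot q_j$, with coefficients smooth in $(\eta,t,q_j)$. The first two $\eta$-derivatives of the acceleration term are therefore bounded by $C\eps_j^2\int(1+\|\alpha_j\|^2+\|\dot q_j\|^4)\,dt$, taken over a compact subinterval. They tend to zero by \eqref{eq:quartic} and \eqref{eq:strong}. The derivatives of the other terms are at most quadratic in $\dot q_j$, so they converge to those of $I$ at $q$.

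Thus $q$ is a weak solution of the Euler--Lagrange equation of $I$, and hence is smooth. Every smooth compactly supported field along $q$ has the form $X(t,q(t))$, so $q$ is stable. $\hfill\square$

\vspace{.2cm}

\textit{Proof of Theorem \ref{thm:main}, (c) implies (a) and (b):} Fix $K\ge K^*$. A curve with endpoints in $S$ that meets $\{f\ge c\}$ has a subarc in $N$ that ends on $\{f=0\}$ and meets $\{f\ge c\}$. So (b) follows from Lemma \ref{lem:unstable} with $s=1$.

For (a), fix $T$ and $\Lambda$. Suppose that $\tau_j\to\infty$, that $\sigma_j\in[0,\tau_j]$, and that $q_j$ is a stable critical point of $J_{\sigma_j,\tau_j}$ that has action at most $\Lambda\tau_j$ and meets $\{f\ge c\}$. Choose subarcs $q_j|_{[a_j,b_j]}$ as above. Since $W\ge1$ on $N$, we have $\int_{a_j}^{b_j}\|\dot q_j\|^2dt\le2\Lambda$, so the subarcs are equicontinuous. Along a subsequence, $\sigma_j/\tau_j\to s\in[0,1]$, $a_j\to a$, $b_j\to b$, and the subarcs converge uniformly to a curve $q:[a,b]\to N$. This curve ends on $\{f=0\}$ and meets $\{f\ge c\}$; in particular $a<b$.

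Apply Lemma \ref{lem:limit} on compact subintervals of $(a,b)$, with $\eps_j^2=1/\tau_j$, $A_j=\sigma_j/\tau_j+W$ and $V=0$. It shows that $q$ is a stable geodesic of $(s+W)g$, contradicting Lemma \ref{lem:unstable}. The boundary conditions were allowed to vary with $j$, so $\tau^*$ does not depend on them. $\hfill\square$

\vspace{.2cm}

As a consequence, local search succeeds from every initial curve, however small its search radius.

\begin{corollary}\label{cor:search}
Let $W$ be safe and let $q^0\in\Omega$ be arbitrary. For all large $\tau$, all $\sigma\in[0,\tau]$ and all $\delta>0$, the following holds. If $q^{j+1}$ minimizes $J_{\sigma,\tau}$ among the curves of $\Omega$ at uniform distance at most $\delta$ from $q^j$, then $q^j$ is disjoint from $P$ for all large $j$.
\end{corollary}

\textit{Proof:} The actions decrease to a limit $J_\infty\le\tau J_{1,1}(q^0)$. By Lemma \ref{lem:compact}, every subsequence has a $C^1$ limit point $q$ with $J_{\sigma,\tau}(q)\le J_\infty$. A curve within $\delta/2$ of $q$ is a competitor at infinitely many steps, so its action is at least $J_\infty$. Hence every limit point is a local minimizer, and avoids $P$ with tolerance $r$. $\hfill\square$

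\vspace{.2cm}

The same weight can be used as a potential in \eqref{eq:old} if there is enough tension.

\begin{proposition}\label{prop:tension}
Fix $K\ge K^*$ and $T>0$. For every sufficiently large $M$ there is a $\sigma^*$ with the following property. If $\sigma\ge\sigma^*$ and $V=\sigma MW$, then every stable critical point of \eqref{eq:old} with endpoints in $S$ and action at most $\sigma MT/2$ avoids $P$ with tolerance $r$.
\end{proposition}

\textit{Proof:} Suppose that this fails for some $M$. The offending curves meet $N$ and satisfy $\int\|\dot q\|^2dt\le MT$, so they stay in a compact set. Letting $\sigma\to\infty$ in Lemma \ref{lem:limit}, we obtain a stable critical point $q$ of $I=\frac12\int_0^T(\|\dot q\|^2+MW)\,dt$. It has endpoints in $S$, meets $\{f\ge c\}$, and satisfies $\int\|\dot q\|^2dt\le MT$.

Conservation of energy gives $\|\dot q\|^2=M(s+W(q))$ for a constant $s\in[0,1]$. In fact $s>0$, since otherwise $q$ would start at rest at an equilibrium. By the Jacobi--Maupertuis principle, $q$ is a reparameterized geodesic of $(s+W)g$. Let $Y$ be the field given by Lemma \ref{lem:unstable}. If $L$ is the length for this metric, every curve $p$ satisfies
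$$I(p)+\tfrac12MsT=\sqrt M\,L(p)+\frac12\int_0^T\Big(\|\dot p\|-\sqrt{M(s+W(p))}\Big)^2dt .$$
The bracket vanishes along $q$. By \eqref{eq:geo}, its variation in the direction $X=Y+\phi\dot q$ is $\|\dot q\|(\dot\phi-\beta)$, where $\beta=dW(Y)/(s+W)$. If $\phi(0)=\phi(T)=0$, we get
$$I''(X)=\sqrt M\,L''(Y)+\int_0^T\|\dot q\|^2(\dot\phi-\beta)^2dt .$$
Here $|\beta|\le C:=2K\max_N\|\grad f\|$. The support of $Y$ is traversed in time at most $M^{-1/2}$, so the mean $\bar\beta$ of $\beta$ on $[0,T]$ satisfies $|\bar\beta|\le C/(T\sqrt M)$. Choosing $\dot\phi=\beta-\bar\beta$ gives $I''(X)\le-\sqrt M+C^2/T$. This contradicts stability when $M>C^4/T^2$. $\hfill\square$

\begin{remark}
Any smooth path from $q_0$ to $q_T$ provides an initial guess for Proposition \ref{prop:tension}. Traverse it in time $M^{-1/2}$, wait at $q_T$, and adjust the end velocities. Then $\int(\|\dot q\|^2+MW)\,dt=O(\sqrt M)$, so the action bound holds once $M$, and then $\sigma$, is large.
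\end{remark}

\section{Necessity of a Roof}\label{sec:nec}

We begin by reducing both (a) and (b) to a single statement about geodesics.

\begin{lemma}\label{lem:reduce}
If (a) or (b) holds, then there is a complete metric $G$ such that every geodesic segment with endpoints in $S$ and without conjugate points is disjoint from $P$.
\end{lemma}

\textit{Proof:} For (b) this is immediate. Let $W$ be safe and put $G=(1+W)g$, with energy $E_G$. Let $\gamma:[0,1]\to Q$ be such a geodesic, and define $\Omega$ by its end positions and velocities. Let $q_\tau\in\Omega$ minimize $J_{\tau,\tau}$ on a closed uniform ball about $\gamma$ on which (G2) holds. Then
$$\tau E_G(q_\tau)\le J_{\tau,\tau}(q_\tau)\le J_{\tau,\tau}(\gamma)=\tau E_G(\gamma)+O(1).$$
By (G2) and weak compactness in $H^1$, we have $q_\tau\to\gamma$ uniformly as $\tau\to\infty$. For large $\tau$, the curve $q_\tau$ is thus a local minimizer with action $O(\tau)$. It avoids $P$ with tolerance $r$, and hence so does $\gamma$. $\hfill\square$

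\vspace{.2cm}

Let $N_0\subset\overline U$ be a domain containing $P$ in its interior. We call a Morse function $f$ on $N_0$ \textit{adapted} if it is positive in the interior, and $f=0$ and $df\ne0$ on $\partial N_0$. A \textit{descending arc} for a critical point $y$ is a regular arc in $N_0$ with both ends on $\partial N_0$, along which $f$ has a non-degenerate maximum at $y$ and no other critical point. A point of index $0$ has no descending arc.

\begin{lemma}\label{lem:lower}
Suppose that each critical point of index at most $1$ of an adapted Morse function $f$ has a descending arc disjoint from $P$. Then there is a roof for $P$ in $U$.
\end{lemma}

\textit{Proof:} Choose one arc for each point of index $1$. For $n\ge3$, a small perturbation makes the arcs embedded and disjoint. For $n=2$, first make all crossings transverse double points. At a crossing $f$ is monotone along both strands, so we can remove it by exchanging their lower parts and rounding the corners. Near its critical point $y$, each arc is tangent to the first axis of some chart in which $f=f(y)-x_1^2+x_2^2+\dots+x_n^2$, and we straighten it there. These changes keep the arcs off $P$. A partition of unity now gives a gradient-like field $\xi$ tangent to the arcs, which become the descending manifolds of the points of index $1$.

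Fix $0<c<\min_Pf$. We lower these critical points as in \cite[Section 4]{Milnor}. For small $\eta>0$, there is a smooth function $\mu:\{f\le f(y)+\eta\}\to[0,1]$ that is constant along trajectories of $\xi$, equals $1$ near the arc through $y$, and is supported in any prescribed neighborhood of that arc. It is obtained by transporting a bump function on $\partial N_0$ about the two endpoints, and setting $\mu=1$ on the ascending disc of $y$. Let $\varphi$ be an increasing diffeomorphism of $[0,f(y)+\eta]$ that is the identity near both ends and has $\varphi(f(y))<c$. Replace $f$ by $(1-\mu)f+\mu\,\varphi(f)$. This multiplies $\xi f$ by the positive factor $1-\mu+\mu\varphi'(f)$, so the critical points and their indices are unchanged. So are the values of $f$ on $P$ and near the other arcs.

Once every arc has been treated, all critical points in $\{f\ge c\}$ have index at least $2$. Extending $f-c$ to $Q$ by negative values gives a roof. $\hfill\square$

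\vspace{.2cm}

We will obtain $f$ by smoothing the distance to the safety region. The smoothing is chosen so that critical points of index $1$ can occur only near midpoints of stable geodesics.

\vspace{.2cm}

\textit{Proof of Theorem \ref{thm:main}, (a) or (b) implies (c):} Let $G$ be as in Lemma \ref{lem:reduce}. All metric notions in this proof refer to $G$. Choose $\delta>0$ such that $\partial U$ has a tubular neighborhood of radius $4\delta$, and put
$$S'=\{x:d(x,U)\ge3\delta\},\qquad\theta=d(\cdot,S'),\qquad E=\{\theta\ge2\delta\}.$$
Then $U=\{\theta>3\delta\}$ and $E$ is compact.

\textit{Step 1: smoothing.} Let $Z$ be the compact set of unit vectors $z=(x,v)$ with $x\in E$ and $\exp_x(\theta(x)v)\in S'$, and let $Z_x$ be its fiber over $x$. Put $p_z=\exp_x((\theta(x)-\delta)v)$. By (G3), the function
$$b_z(y)=\delta+d(p_z,y)+d(x,y)^4$$
is smooth on a ball about $x$ whose radius can be chosen independent of $z$. Extend it to $Q$ by interpolating to the constant $1+\sup\theta$ with a fixed cutoff in $d(x,y)$. The functions $b_z$ depend continuously on $z$ in $C^2(Q)$. They satisfy $b_z\ge\theta$, with equality only at $x$, and $\grad b_z(x)=-v$.

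Fix a probability measure $m$ on $Z$ with full support, and define
$$F_\eps(y)=-\eps\log\int_Ze^{-b_z(y)/\eps}dm(z),\qquad d\nu_{\eps,y}(z)=e^{(F_\eps(y)-b_z(y))/\eps}dm(z).$$
With mean and covariance taken under the probability measure $\nu_{\eps,y}$, differentiation gives
\begin{equation}\label{eq:soft}
dF_\eps=\mathbb E[db_z],\qquad\Hess F_\eps=\mathbb E[\Hess b_z]-\eps^{-1}\operatorname{Cov}[db_z].
\end{equation}
Since $m$ has full support, Laplace's principle gives the following.
\begin{itemize}
\item[$(*)$] If $\eps\to0$ and $y_\eps\to x\in E$, then $F_\eps(y_\eps)\to\theta(x)$, and every weak limit of $\nu_{\eps,y_\eps}$ is supported on $Z_x$.
\end{itemize}
Fix $a$ with $3\delta<a<\min_P\theta$. Let $f_\eps$ be a Morse function with regular value $a$ and $\|f_\eps-F_\eps\|_{C^2}\le\eps$. For small $\eps$, the set $N_0=\{y\in E:f_\eps(y)\ge a\}$ is a domain in $U$ containing $P$ in its interior, and $f_\eps-a$ is adapted.

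We claim that Lemma \ref{lem:lower} applies for small $\eps$. If not, then along a sequence $\eps\to0$ there are critical points $y_\eps\in N_0$ of index at most $1$ that have no descending arc disjoint from $P$. We may assume that $y_\eps\to x$, where $\theta(x)\ge a$, and that $\nu_{\eps,y_\eps}\to\nu$.

\textit{Step 2: a stable geodesic through $x$.} By \eqref{eq:soft} and $(*)$, we have $\int v\,d\nu=0$, and the covariances converge to $\int v\otimes v\,d\nu$. If this form had rank at least two, $y_\eps$ would have index at least two for small $\eps$. Hence $\nu$ gives mass $\frac12$ to each of two opposite vectors $\pm v\in Z_x$. Put $B=\frac12\Hess(b_{(x,v)}+b_{(x,-v)})(x)$. Since $\eps^{-1}\ge1$,
$$\Hess f_\eps(y_\eps)\le B-v\otimes v+o(1).$$
By (G3), $v$ lies in the kernel of $B$. A negative direction of $B$ would therefore give $y_\eps$ index at least two, so $B\ge0$.

Let $\gamma(t)=\exp_x(tv)$. Apply (G3) to the two halves of the segment $|t|\le\theta(x)-\delta$. For normal fields $Y$ vanishing at its ends, we get $L''(Y)\ge2B(Y(0),Y(0))\ge0$, so the segment is stable. Put $\ell=\theta(x)-2\delta$. By (G1), $\gamma|_{[-\ell,\ell]}$ has no conjugate points. Its endpoints lie in $S$, so it is disjoint from $P$.

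\textit{Step 3: a descending arc through $y_\eps$.} Choose unit vectors $v_\eps\to v$ at $y_\eps$, and put $\gamma_\eps(t)=\exp_{y_\eps}(tv_\eps)$ for $|t|\le\ell$. For small $\eps$, this arc is disjoint from $P$. The function $h=f_\eps\circ\gamma_\eps$ has $h'(0)=0$, and \eqref{eq:soft} gives
$$h''(t)\le C-\eps^{-1}\operatorname{Var}(t),$$
where $\operatorname{Var}(t)$ is the variance of $(b_z\circ\gamma_\eps)'(t)$ under $\nu_{\eps,\gamma_\eps(t)}$. By Step 2, $\operatorname{Var}(0)\to1$.

Let $\lambda$ be a common Lipschitz constant of the $b_z$. For $|t|\le\eps$ we have $\nu_{\eps,\gamma_\eps(t)}\ge e^{-2\lambda}\nu_{\eps,y_\eps}$, and hence $\operatorname{Var}(t)\ge e^{-2\lambda}(1-o(1))$. Thus $h''\le-c_1/\eps$ on $[-\eps,\eps]$ for some fixed $c_1>0$, while $h''\le C$ everywhere. It follows that $h'<0$ on $(0,t_1]$, where $t_1=\min\{\ell,c_1/(2C)\}$.

For $t\in[t_1,\ell]$, the point $\gamma(t)$ is interior to a shortest geodesic from $x$ to $S'$, so $Z_{\gamma(t)}=\{\dot\gamma(t)\}$. By $(*)$ and \eqref{eq:soft}, $h'\to-1$ uniformly on $[t_1,\ell]$. Therefore $h'<0$ on $(0,\ell]$, and likewise $h'>0$ on $[-\ell,0)$. Finally, $h(t)\to\theta(x)-|t|$ uniformly, and this limit equals $2\delta<a$ at $t=\pm\ell$. The part of $\gamma_\eps$ on which $h\ge a$ is thus a descending arc disjoint from $P$. This contradiction proves the claim, and Lemma \ref{lem:lower} provides a roof. $\hfill\square$

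\section{Topological Criteria and Applications}

\subsection{Obstacles Admitting a Safe Potential}

In most cases, the existence of a roof is decided by the following condition.
\begin{itemize}
\item[(H)] Every path in $\overline U$ with endpoints on $\partial U$ is homotopic in $\overline U$, with fixed endpoints, to a path disjoint from $P$.
\end{itemize}
We say that sensing is \textit{short-range} if $P$ is a domain and $\overline U$ is obtained from $P$ by adding a collar. This holds for the $h$-neighborhood of any domain when $h$ is small. In this case, (H) says that each component $P_i$ of $P$ has connected boundary and that $\pi_1(\partial P_i)\to\pi_1(P_i)$ is onto.

\begin{theorem}\label{thm:topology}
If a safe weight exists, then (H) holds. The converse is true if $n\neq3$ or if sensing is short-range. For short-range sensing, a safe weight exists exactly when every component of $P$ is a disc if $n=2$, and a (possibly non-orientable) handlebody if $n=3$.
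\end{theorem}

\textit{Proof:} By Theorem \ref{thm:main}, we may argue with roofs. The ascending manifolds of a Morse roof in $\{f\ge0\}$ have dimension at most $n-2$. A generic path misses them, and the downward gradient flow, stopped at level $0$, pushes it off $P$. This proves (H). Conversely, assume (H).

\textit{Case 1: $n\ge4$.} Every component of $\overline U$ has non-empty boundary. Hence $\overline U$ carries an adapted Morse function without points of index $0$, whose points of index $1$ have disjoint embedded descending arcs \cite[Sections 4 and 8]{Milnor}. By (H), the arcs can be homotoped off $P$. We may keep them fixed near their ends and keep their interiors in $U$. Since $n\ge4$, a generic such homotopy is an isotopy, and it extends to an ambient isotopy of $\overline U$ \cite{Hirsch}. Transport the Morse function by this isotopy and apply Lemma \ref{lem:lower}.

\textit{Case 2: $n=2$.} We may assume that $\overline U$ is connected. Choose finitely many paths off $P$ that connect the components of $\partial U$, and loops off $P$, based on $\partial U$, that generate $\pi_1(\overline U)$. Thicken $P$ to a domain $P'\subset U$ that misses them. Let $X$ be the component of $\overline U\setminus\operatorname{int}P'$ containing $\partial U$. Then $\pi_1(X)\to\pi_1(\overline U)$ is onto, so $\overline U/X$ is simply connected. This space is the wedge of the spaces $Y/\partial Y$, where $Y$ ranges over the closures of the components of $\overline U\setminus X$. Each $Y$ is therefore a disc. These disjoint discs contain $P$ in their interiors, so a roof exists. For short-range sensing, the same reasoning applied to $P_i/\partial P_i$ shows that each $P_i$ is a disc.

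\textit{Case 3: $n=3$, short-range sensing.} We recall the classical argument that each $P_i$ is a handlebody (compare \cite{Lawson}). If $\pi_1(\partial P_i)\to\pi_1(P_i)$ is not injective, the Loop Theorem \cite{Hempel} provides a compressing disc. By van Kampen's theorem, the pieces obtained by cutting along it again have connected boundaries that carry their fundamental groups. After finitely many cuts, the map is an isomorphism for each piece. By duality, half of the first $\Z_2$-homology of the boundary dies in the piece, so the boundary is a sphere. The piece is then simply connected, and is a ball by the Poincar\'e conjecture \cite{MT}. Thus $P$, and with it a slight thickening of $P$, is built from handles of index at most $1$.

Discs and handlebodies clearly satisfy (H), which completes the last assertion. $\hfill\square$

\vspace{.2cm}

In $\R^3$, a solid tube therefore admits a safe weight at arbitrarily short range, however it is knotted. A block pierced by a knotted hole admits none at short range, although its complement is connected: its boundary is a torus, while its fundamental group is non-abelian. The next result shows that such a failure does not depend on a special choice of tension or boundary conditions.

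\begin{theorem}\label{thm:trap}
Suppose that $S$ is connected and that (H) fails. Fix any weight, any $\sigma\ge0$, any $T>0$ and any boundary conditions. For all large $\tau$, the action $J_{\sigma,\tau}$ has a local minimizer that meets $P$ and has action $O(\tau)$.
\end{theorem}

\textit{Proof:} Let $B$ be an open tubular neighborhood of $\partial U$ on which $W=0$. Call a path in $U\cup B$ with endpoints in $B$ \textit{essential} if it cannot be homotoped off $P$ within $U\cup B$ with fixed endpoints. Essential paths exist because (H) fails. The property is preserved by homotopies in $U\cup B$ whose endpoints move in $B$. Inverses and concatenations of inessential paths are inessential.

Put $\ell(q)=\int\sqrt{W(q)}\,\|\dot q\|\,dt$, and let $\ell_0$ be the infimum of $\ell$ over essential $H^1$ paths. It is positive, since $W>0$ near $P$. Let $\mathcal T\subset\Omega$ be the set of curves that have an essential subarc. This set is open in the uniform topology, and all its members meet $P$.

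We claim that a uniform limit $q\in\Omega$ of curves $q_j\in\mathcal T$ with $\ell(q_j)<2\ell_0$ belongs to $\mathcal T$. Extend an essential subarc of $q_j$ in both directions until it first reaches $S$. The added pieces have $\ell<\ell_0$, so they are inessential and the extended arc is essential. It is a finite concatenation of arcs disjoint from $P$ and arcs in $\overline U$ with endpoints on $\partial U$. One of the latter must be essential. Along a subsequence, these arcs converge uniformly to a subarc of $q$ in $\overline U$ with endpoints on $\partial U$. The limit is essential by homotopy invariance, which proves the claim.

Choose a regular essential path with $\ell<2\ell_0$, and join its ends to $q_0$ and $q_T$ within the connected open set $S\cup B$, where $W=0$. Parameterize the result with constant speed for $(W+\eta)g$, with $\eta>0$ small, and adjust the velocities near $q_0$ and $q_T$. This gives $p\in\mathcal T$ with $\int W\|\dot p\|^2dt<4\ell_0^2/T$. For large $\tau$ we then have $J_{\sigma,\tau}(p)<2\tau\ell_0^2/T$. By the Cauchy--Schwarz inequality, every curve with action at most $J_{\sigma,\tau}(p)$ has $\ell<2\ell_0$. By Lemma \ref{lem:compact} and the claim, $J_{\sigma,\tau}$ attains its infimum on the open set $\mathcal T$. $\hfill\square$

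\subsection{Guards and Multi-Agent Systems}

The interpolation procedure of \cite{GC} for systems with impulse effects requires curves that avoid certain guards, which are pieces of hypersurfaces. In collision avoidance \cite{GCcoll}, the obstacle is the set of configurations in which two agents coincide. In the following cases there is no obstruction.

\begin{corollary}
A safe weight exists for every sensing region in each of these situations.
\begin{enumerate}
\item $P$ is a compact embedded hypersurface, each component of which has non-empty boundary.
\item $Q=M^k$, where $k\ge2$ and $M$ is a closed connected manifold of dimension at least two, and $P=\{(x_1,\dots,x_k):x_i=x_j\text{ for some }i\ne j\}$.
\end{enumerate}
\end{corollary}

\textit{Proof:} In the first case, $P$ has a handle decomposition without handles of the top index $n-1$. A thin regular neighborhood of $P$ is an interval bundle over a slight extension of $P$, with corners rounded. It has handles of the same indices, so Theorem \ref{thm:main} applies. In the second case, $n\ge4$ and $P$ is a finite union of submanifolds of codimension at least two. Condition (H) holds by general position, and Theorem \ref{thm:topology} applies. $\hfill\square$

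\vspace{.2cm}

By Corollary \ref{cor:search}, an interpolant between two knot points that avoids such guards can thus be found by local search from any initial curve, for instance from a Riemannian cubic that hits them.

\section{Conclusions and Future Work}

We have shown that colliding local minimizers can be eliminated by shaping a speed-weighted potential exactly when the obstacle admits a roof in the sensing region. The roof is a function on the configuration space and is chosen once for all boundary conditions. Without speed weighting or tension, this is in general impossible even for discs.

The results are qualitative. The thresholds $K^*$ and $\tau^*$ come from compactness arguments, and we do not estimate the number of descent steps or the cost of computing a roof. Explicit bounds for particular classes of obstacles would be useful in applications. For $n=3$ and a general sensing region, Theorem \ref{thm:main} gives the exact criterion, but we do not claim that it reduces to (H). It also remains to describe the obstacles for which some shape succeeds in the action \eqref{eq:old} without tension.

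\end{document}
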